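\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The approximation threshold of total variation parameter learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how accurately a rule that assigns a total variation weight to each noisy image can be learned in polynomial time, in the worst case over the data. Suppose that some rule in a convex class has weights in $[0,1]$ and mean squared error at most $\eps\leq1$ per pixel. We show that the convex primal-dual gap proxy of Bredies, Chenchene and Hosseini yields error $O(\sqrt{\eps})$. For their quadratic rules and images of unrestricted size, this is optimal up to a constant factor unless $\mathrm{P}=\mathrm{NP}$. Under the Learning With Errors assumption, no efficient learner has a better exponent, whatever denoiser it outputs. For images of fixed size $p\times p$ and polyhedral classes, a second convex proxy attains the order $\min\{\sqrt{\eps},\,p\eps+\eps^{2/3}\}$, and improving this order is NP-hard. The lower bounds rest on a geometric result: on large grids, the regularization path of isotropic total variation denoising can move back and forth between two images, up to a lower-order error, in any prescribed finite pattern.
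\end{abstract}

\section{INTRODUCTION}

\noindent Given a noisy image $\xi\in\R^n$ on a grid of $n=p\times p$ pixels and a weight $a\geq0$, the ROF model \cite{rof} returns
\begin{equation}\label{eq:rof}
u^a(\xi):=\arg\min_{u\in\R^n}\ \tfrac12\|u-\xi\|^2+a\TV(u),
\end{equation}
where $\TV$ is the isotropic total variation and both terms are averaged over the pixels. To learn the weight from pairs $(u_i^\dagger,\xi_i)$ of clean and noisy images, one fixes a convex class $\mathcal F$ of \emph{rules} $\alpha:\R^n\to\R_+$ and considers
\begin{equation}\label{eq:bilevel}
\min_{\alpha\in\mathcal F}\ E(\alpha):=\frac1N\sum_{i=1}^N\|u^{\alpha(\xi_i)}(\xi_i)-u_i^\dagger\|^2.
\end{equation}
For bilevel problems of this kind, much is known about existence, optimality conditions and local methods, see, e.g., \cite{kp,calatroni,villacis,egs}. As they are nonconvex, these results do not say how close to the global optimum one can get.

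Bredies, Chenchene and Hosseini \cite{bch} replace each term in \eqref{eq:bilevel} with the primal-dual gap of \eqref{eq:rof} at the clean image. The resulting convex proxy coincides with the Bregman surrogate of Geiping and Moeller \cite{gm}. In \cite{bch} it is minimized over the class $\mathcal Q$ of \emph{quadratic rules}, i.e., the non-negative polynomials in $\xi$ of degree at most two, which are parametrized by positive semidefinite matrices. The proxy is known to majorize $E/2$. This leaves open how much is lost by minimizing it, and whether another tractable method would lose less.

In this work, we answer both questions in the worst case. Assume that some rule with weights in $[0,1]$ has error at most $\eps\leq1$. Any other bound on the weights reduces to this one by scaling. Then the gap proxy yields error $O(\sqrt\eps)$ (Theorem \ref{thm:upper}). For $\mathcal F=\mathcal Q$ and unrestricted $p$, improving this by more than a constant factor is NP-hard (Theorem \ref{thm:quadratic}). Under the Learning With Errors assumption, the exponent $1/2$ cannot be improved on unseen data, even by a learner that abandons \eqref{eq:rof} and trains, say, a neural network (Theorem \ref{thm:lwe}). For fixed $p$ and small $\eps$, on the other hand, the gap proxy can be beaten. A second proxy attains the order
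\begin{equation*}
\Psi_p(\eps):=\min\big\{\sqrt\eps,\ p\eps+\eps^{2/3}\big\},
\end{equation*}
and for polyhedral classes this is the NP-hardness threshold, up to constants independent of $p$ and $\eps$ (Theorem \ref{thm:fixed}).

The main difficulty is that the regularizer is fixed and each image has a single parameter. The lower bounds must therefore come from the curve $a\mapsto u^a(\xi)$, along which the total variation, the variance and the distance to $\xi$ are all monotone. We show that on large grids this curve can nevertheless follow any finite pattern of moves between two images (Theorem \ref{thm:path}). Irregular paths were known for specially designed convex functions \cite{bp} and Lasso designs \cite{my}, and jump sets of total variation minimizers on graphs need not be monotone \cite{kss}. In our construction only the input image is designed.

The upper bounds have relatives in the agnostic learning of a single neuron, where the gap corresponds to the matching loss \cite{ahw}, and where the exponents $1/2$ and, for Gaussian inputs, $2/3$ appear in \cite{fcg} and \cite{gkk}. Section \ref{sec:upper} contains the analysis of the two proxies, Section \ref{sec:path} the construction of the paths, and Section \ref{sec:lower} the lower bounds.

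\section{TWO CONVEX PROXIES AND THEIR ERROR ANALYSIS}\label{sec:upper}

Throughout, $p\geq2$, $\langle u,w\rangle:=\frac1n\sum_ju_jw_j$, $\|\cdot\|$ is the induced norm, and $\TV(u):=\frac1n\sum_j|(\nabla u)_j|$. Here $|\cdot|$ is the Euclidean norm and $\nabla$ consists of forward differences, set to zero on edges that leave the grid. In particular, $\TV(u)\leq3\|u\|$. The divergence of a field $v$ at the pixel $(x,y)$ is
\begin{equation*}
v_1(x,y)-v_1(x-1,y)+v_2(x,y)-v_2(x,y-1),
\end{equation*}
with the same convention. The letters $c,C$ denote positive absolute constants that may change from line to line.

The map $\xi\mapsto u^a(\xi)$ is nonexpansive, and $u^a=u^a(\xi)$ satisfies
\begin{equation}\label{eq:opt}
\langle\xi-u^a,w\rangle\leq a\TV(w)\quad\text{for all }w\in\R^n,
\end{equation}
with equality for $w=u^a$. If $|v|\leq a$ at every pixel and $v=a\nabla w/|\nabla w|$ wherever $\nabla w\neq0$, then $w=u^a(w-\nabla\cdot v)$ by the optimality conditions. Hence, for any such pair,
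\begin{equation}\label{eq:cert}
\|u^a(\xi)-w\|\leq\|\xi+\nabla\cdot v-w\|.
\end{equation}

\subsection{The proxies}

For a pair $(u^\dagger,\xi)$, let $\ell(a):=\|u^a-u^\dagger\|^2$ and let $\Phi_a$ be the objective in \eqref{eq:rof}. By strong duality, the primal-dual gap at $u^\dagger$, minimized over the dual variable, equals
\begin{equation*}
\mathcal G(a):=\Phi_a(u^\dagger)-\min\Phi_a,
\end{equation*}
which is convex in $a$. The \emph{gap proxy} of \cite{bch} is $\frac1N\sum_i\mathcal G_i(\alpha(\xi_i))$.

Next, let $\check\ell$ be the convex envelope of $\ell$ on $[0,1]$, and let $\mathcal F_1$ be the set of $\alpha\in\mathcal F$ with $\alpha(\xi_i)\leq1$ for all $i$. The \emph{envelope proxy} is $\frac1N\sum_i\check\ell_i(\alpha(\xi_i))$, defined on $\mathcal F_1$. This is the classical relaxation of a separable problem, cf.\ \cite{ub}.

\subsection{Error analysis}

\begin{lemma}\label{lem:path}
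Let $0\leq a<b$, and let $\bar\xi$ be the constant image with the same mean as $\xi$. Then
\begin{enumerate}
\item $\|u^a-u^b\|^2\leq(b-a)(\TV(u^a)-\TV(u^b))$, so that $\TV(u^a)$ is non-increasing and $u^a$ is $3$-Lipschitz in $a$,
\item $\|u^b-\bar\xi\|\leq\|u^a-\bar\xi\|$,
\item $b-a\leq2p\|u^a-u^b\|$, unless $u^b=\bar\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
By strong convexity, $\Phi_a(u^b)-\Phi_a(u^a)$ and $\Phi_b(u^a)-\Phi_b(u^b)$ are both at least $\frac12\|u^a-u^b\|^2$. Adding them gives 1). By \eqref{eq:opt}, all $u^a$ have the same mean as $\xi$, and
\begin{equation}\label{eq:speed}
\langle u^a-u^b,u^b-\bar\xi\rangle\geq(b-a)\TV(u^b)\geq0,
\end{equation}
which gives 2).

Part 3) follows from \eqref{eq:speed} and the inequality $\|u\|\leq2p\TV(u)$ for $u$ of mean zero. To prove the latter, let $t=n\TV(u)$, and let $r_y$ and $r'_x$ be the variations of $u$ along row $y$ and column $x$. Averaging $|u(x,y)-u(x',y')|\leq r_y+r'_{x'}$ over $(x',y')$ yields $|u(x,y)|\leq r_y+t/p$. Likewise, $|u(x,y)|\leq r'_x+t/p$. Multiplying the two bounds and summing, we get $n\|u\|^2\leq4t^2$.
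\end{proof}

\begin{lemma}\label{lem:sandwich}
For every pair $(u^\dagger,\xi)$, we have
\begin{enumerate}
\item $\ell(a)\leq2\mathcal G(a)\leq\ell(a)+12a\sqrt{\ell(a)}$ for $a\geq0$,
\item $\ell(a)\leq2\check\ell(a)+12\Psi_p(\check\ell(a))$ for $a\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding the square, $\mathcal G(a)-\frac12\ell(a)$ equals
\begin{equation*}
a\TV(u^\dagger)-a\TV(u^a)-\langle\xi-u^a,u^\dagger-u^a\rangle.
\end{equation*}
By \eqref{eq:opt}, this lies between $0$ and $2a\TV(u^\dagger-u^a)$, which proves 1).

For 2), let $t=\check\ell(a)$ and assume $t<\ell(a)$, as otherwise there is nothing to show. There are $0\leq b<b'\leq1$ and $\lambda\in(0,1)$ with $a=(1-\lambda)b+\lambda b'$ and $t=(1-\lambda)\ell(b)+\lambda\ell(b')$. Set $w=(1-\lambda)u^b+\lambda u^{b'}$, $D=\|u^b-u^{b'}\|$ and $d=\|u^a-w\|$. Then
\begin{equation*}
t=\|w-u^\dagger\|^2+\lambda(1-\lambda)D^2,
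\end{equation*}
while part 1) of Lemma \ref{lem:path} gives
\begin{align*}
d^2&\leq(1-\lambda)\|u^a-u^b\|^2+\lambda\|u^a-u^{b'}\|^2\\
&\leq\lambda(1-\lambda)(b'-b)\big(\TV(u^b)-\TV(u^{b'})\big)\\
&\leq3\lambda(1-\lambda)(b'-b)D.
\end{align*}
Thus $d^2\leq\frac32\sqrt t$. If $u^{b'}\neq\bar\xi$, part 3) of that lemma also gives $d^2\leq6pt$. If $u^{b'}=\bar\xi$, part 2) gives $d\leq2D$, whence $d^3\leq6t$. In both cases $d^2\leq6\Psi_p(t)$, and $\ell(a)\leq2t+2d^2$ concludes the proof.
\end{proof}

\begin{thm}\label{thm:upper}
Let $0<\eps\leq1$, and assume that $E(\alpha^*)\leq\eps$ for some $\alpha^*\in\mathcal F_1$.
\begin{enumerate}
\item If $\hat\alpha$ minimizes the gap proxy over $\mathcal F$ or over $\mathcal F_1$ up to an additive error $\eps$, then $E(\hat\alpha)\leq15\sqrt\eps$.
\item If $\hat\alpha$ minimizes the envelope proxy over $\mathcal F_1$ up to an additive error $\eps$, then $E(\hat\alpha)\leq28\Psi_p(\eps)$.
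\end{enumerate}
\end{thm}
\begin{proof}
In the first case, Lemma \ref{lem:sandwich} and Jensen's inequality yield, for every $\alpha\in\mathcal F_1$,
\begin{equation}\label{eq:oracle}
E(\hat\alpha)\leq E(\alpha)+12\sqrt{E(\alpha)}+2\eps.
\end{equation}
In the second case, the proxy at $\hat\alpha$ is at most $2\eps$, because $\check\ell_i\leq\ell_i$. Since $\Psi_p$ is concave and increasing, $E(\hat\alpha)\leq4\eps+12\Psi_p(2\eps)\leq28\Psi_p(\eps)$.
\end{proof}

\subsection{Computation}

We call $\mathcal F$ \emph{polyhedral} if the set of vectors $(\alpha(\xi_i))_i$, $\alpha\in\mathcal F$, is given as a rational linear image of a rational polytope. For such classes and for $\mathcal Q$, both minimizations over $\mathcal F_1$ in Theorem \ref{thm:upper} take time polynomial in the input length and $1/\eps$.

Indeed, $\mathcal G_i$ and $\ell_i$ are $C\sqrt N$-Lipschitz on $[0,1]$ under the assumption of the theorem. Solving \eqref{eq:rof} on a grid of weights and taking lower convex hulls thus gives piecewise linear convex approximations of $\mathcal G_i$ and $\check\ell_i$. What remains is a linear program or, for $\mathcal Q$, a semidefinite program. In the latter, restrict the quadratic form to the span of the vectors $[\xi_i,1]$ and write it in a basis chosen among them. Its diagonal then lies in $[0,1]$. The feasible set is therefore bounded, and it contains a ball around a small multiple of the identity whose radius has polynomial bit length. Hence the ellipsoid method applies \cite{gls}.

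\begin{remark}\label{rem:stripes}
The order $\sqrt\eps$ is exact for the gap proxy, for every $p$. Let $V(x,y)=((-1)^x,0)$ and $g=-\nabla\cdot V$. Then $1\leq\|g\|\leq2$, and \eqref{eq:cert} with $v=\min\{a,\lambda\}V$ shows that
\begin{equation}\label{eq:stripes}
u^a(\lambda g)=\max\{\lambda-a,0\}\,g\quad\text{for }\lambda>0.
\end{equation}
Take constant rules, $N-1\geq1$ pairs $(g/N,g/N)$ and one pair $(0,g)$. The weight $1$ has error at most $4/N^2$. On $[0,1]$, the derivative of the gap proxy is a positive multiple of $(N-1)\min\{a,1/N\}-(1-a)$. Its minimizer is thus $a=1/N$, whose error is at least $1/(4N)$.
\end{remark}

\section{PRESCRIBING THE REGULARIZATION PATH}\label{sec:path}

We now build images whose denoised versions are fine staircases. The image is tiled with cells of $K$ types. Each type can carry a certain horizontal flux of the dual field, and steps form only in the type for which this flux is smallest. Which type this is depends on the weight, and each type can be given its own staircase.

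\subsection{A single cell}

A \emph{cell} is a translate of $Z=\{0,1,2,3\}\times\{0,1,2\}$. For $s\in(0,1)$, let $\chi_s(x,y)$ be $1$ for $x\geq3$ and $0$ for $x\leq2$, except that $\chi_s(2,1)=s$. Its gradient is nonzero at the four \emph{active} pixels $(1,1)$, $(2,0)$, $(2,1)$, $(2,2)$, where it equals
\begin{equation*}
(s,0),\quad(1,s),\quad(1-s,-s),\quad(1,0),
\end{equation*}
respectively. The lengths of these vectors add up to
\begin{equation*}
T(s)=s+\sqrt{1+s^2}+\sqrt{(1-s)^2+s^2}+1.
\end{equation*}
On $[0,1]$ we have $3\leq T\leq6$, $T''>0$, $T'(0)=0$ and $T'(\frac12)>1$. Hence, for $(\rho,z)$ in a small closed square $U$ centered at $(\frac12,\frac12)$, the equation $\rho T'(s)=z$ has a smooth solution $s=s(\rho,z)\in(0,1)$. Set
\begin{equation*}
m(\rho,z):=\tfrac13\big(\rho T(s)-zs\big)-m_*,
\end{equation*}
with the constant $m_*$ chosen so that $m(\frac12,\frac12)=0$. On $U$,
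\begin{equation}\label{eq:m}
\begin{aligned}
\partial_\rho m&=T(s)/3\in[1,2],\\
\partial_z\partial_\rho m&=T'(s)/(3\rho T''(s))\in[c_0,C_0],
\end{aligned}
\end{equation}
for some rational $0<c_0\leq1\leq C_0$.

A field $v$ on $Z$ has \emph{flux} $m$ if $v_1(3,y)=m$ and $v_2(x,2)=0$ for all $x,y$. We compute its divergence by setting $v_1(-1,y)=m$ and $v_2(x,-1)=0$, so that the divergence sums to zero over $Z$.

\begin{lemma}\label{lem:cell}
If $U$ is small enough, then for each $(\rho,z)\in U$ there is a field $v[\rho,z]$ on $Z$ with flux $m(\rho,z)$ such that
\begin{enumerate}
\item $v[\rho,z]=\rho\nabla\chi_s/|\nabla\chi_s|$ at the active pixels, where $s=s(\rho,z)$, and $|v[\rho,z]|\leq\frac14$ at the other pixels,
\item its divergence $\zeta_z$ does not depend on $\rho$, and satisfies $\zeta_z(2,1)=-z$ and $\zeta_z(2,0)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde v[\rho,z]$ take the prescribed values at the active pixels, the value $(m(\rho,z),0)$ on the last column, and zero elsewhere. Define
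\begin{equation*}
\zeta_z:=\nabla\cdot\tilde v[\tfrac12,\tfrac12]+(z-\tfrac12)\big(\mathbf 1_{(0,0)}-\mathbf 1_{(2,1)}\big).
\end{equation*}
Then $\zeta_z(2,0)>0$. By direct computation, the divergence of $\tilde v[\rho,z]$ at $(2,1)$ is $-\rho T'(s)=-z$, and its sum over the last column is
\begin{equation*}
3m(\rho,z)-\rho\big(T(s)-sT'(s)\big)=-3m_*.
\end{equation*}
Therefore, the discrepancy $\zeta_z-\nabla\cdot\tilde v[\rho,z]$ vanishes at $(2,1)$ and sums to zero over the last column. It then also sums to zero over the remaining eight pixels.

Each of these two sets has a spanning tree made of forward edges of inactive pixels. For the last column, take its two vertical edges. For the other set, take the two vertical and three horizontal edges of column $0$, and the horizontal edges of $(1,0)$ and $(1,2)$. On each tree there is a unique flow whose divergence is the discrepancy. Adding these flows to $\tilde v[\rho,z]$ defines $v[\rho,z]$. The flows and $m(\rho,z)$ tend to zero as $(\rho,z)\to(\frac12,\frac12)$, which gives the bound $\frac14$.
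\end{proof}

\subsection{The full image}

Fix a rational $0<\kappa\leq1/(8C_0)$ with $[\frac12-2\kappa,\frac12+2\kappa]^2\subset U$. For an integer $K\geq2$ and $k\in\{1,\dots,K\}$, set
\begin{equation*}
a_k:=\frac12+\frac{\kappa k}{K},\qquad I_k:=\Big[a_k-\frac{\kappa}{4K},\,a_k+\frac{\kappa}{4K}\Big].
\end{equation*}

\begin{thm}\label{thm:path}
Let $K\geq2$, $W\geq\max\{K,8\}$ and $p\geq W^2$ be integers. There are images $R,S$ with
\begin{equation*}
\TV(R)\leq W^{-2},\qquad cK^{-2}W^{-1}\leq\|S\|\leq W^{-1},
\end{equation*}
such that for every $\theta\in[0,1]^K$ some image $\xi$ satisfies
\begin{equation}\label{eq:prescribed}
\|u^a(\xi)-R-\theta_kS\|\leq CW^{-2}
\end{equation}
for all $k$ and all $a\in I_k$. Moreover, $\|\xi-R\|\leq C$ and $\TV(\xi)\geq c$. If $\theta\in\{0,1\}^K$, rational approximations of $R,S,\xi$ with error $W^{-2}$ can be computed in time polynomial in $p$.
\end{thm}
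\begin{proof}
\emph{Step 1: the types.} Let $z_j=\frac12-\kappa j/K$ and $m_j(\rho)=m(\rho,z_j)+\mu_j$ for $j=1,\dots,K$. Here $\mu_1=0$, and the other offsets are chosen so that $m_j-m_{j+1}$ vanishes at $(a_j+a_{j+1})/2$. By \eqref{eq:m}, the derivative of $m_j-m_{j+1}$ lies in $[c_0\kappa/K,1/K]$.

Let $a\in I_k$. Its distance from each of these midpoints lies in $[\kappa/(4K),\kappa]$, and $(m_j-m_{j+1})(a)$ is positive for $j<k$ and negative for $j\geq k$. With $h:=c_0\kappa^2/(8K^2)$, telescoping gives
\begin{equation*}
2h\leq m_j(a)-m_k(a)\leq\kappa\quad\text{for }j\neq k.
\end{equation*}
As $1\leq m_j'\leq2$, there are numbers $\rho_j$ with $\rho_k=a$ and
\begin{equation}\label{eq:rho}
m_j(\rho_j)=m_k(a),\quad a-\kappa\leq\rho_j\leq a-h\quad(j\neq k).
\end{equation}

\emph{Step 2: the images.} Let $P=4W\lfloor p/(8W)\rfloor$, so that $p/4\leq P\leq p/2$ and $P\geq4K$. Number the columns starting from $-\lfloor p/4\rfloor$, and call $\{0\leq x<P\}$ the \emph{strip}. With $t=\min\{\max\{x,0\},P\}/W$, define
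\begin{equation*}
R=\frac{ht}{W},\quad S=\frac{h\sin2\pi t}{2\pi W},\quad\phi=\frac{h(1-\cos2\pi t)}{4\pi^2}.
\end{equation*}
The bounds on $\TV(R)$ and $\|S\|$ follow, since $\|S\|^2=h^2P/(8\pi^2W^2p)$. Both $S$ and $\phi$ vanish outside the strip, $0\leq\phi\leq h$, and $|\phi(x)-\phi(x-1)-S(x)|\leq W^{-2}$. Each $R+\theta_kS$ is non-decreasing in $x$, with slope at most $2h/W^2$.

Tile the first $3\lfloor p/3\rfloor$ rows of the strip with cells. Those meeting column $x$ get the type $j(x)=1+(\lfloor x/4\rfloor\bmod K)$. On a cell of type $j$, let $\zeta$ be $\zeta_{z_j}$, increased by $\mu_{j'}-\mu_j$ on its first column if the cell has a left neighbor of type $j'$. Outside the cells, let $\zeta=0$. Let $\mathbf e$ be the field equal to $(1,0)$ on the cells and zero elsewhere, and define
\begin{equation*}
\xi:=R-\zeta+\nabla\cdot(\theta_{j(x)}\phi\,\mathbf e).
\end{equation*}
By \eqref{eq:rho}, the differences $\mu_{j'}-\mu_j$ are differences of fluxes, hence bounded. Thus $\|\xi-R\|\leq C$. In every cell, the values of $\xi$ at $(2,0)$ and $(2,1)$ differ by at least $z_j\geq\frac14$, so $\TV(\xi)\geq c$. Computing these images only requires elementary functions and the solution of $\rho T'(s)=z$ by bisection.

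\emph{Step 3: the dual field.} Fix $a\in I_k$. Let $V$ equal $v[\rho_j,z_j]$ on each cell of type $j$, and $(a,0)$ on the at most two untiled rows of the strip. Extend $V$ to both sides of the strip by a horizontal field. In each row, it interpolates linearly between zero at the boundary of the grid and the flux of the adjacent cell, or $a$ in an untiled row.

By \eqref{eq:rho}, the flux of a cell of type $j$ exceeds that of a cell of type $j'$ by $\mu_{j'}-\mu_j$. Hence $\nabla\cdot V=\zeta$ on the strip, while $|\nabla\cdot V|\leq C/p$ outside. Set
\begin{equation*}
v:=V+(\theta_k-\theta_{j(x)})\phi\,\mathbf e.
\end{equation*}
The added term has length at most $h$ and vanishes on the cells of type $k$. By \eqref{eq:rho} and Lemma \ref{lem:cell}, $|v|\leq a$ everywhere. Furthermore,
\begin{align}
\|\xi+\nabla\cdot v-R-\theta_kS\|&\leq C/p+\|\nabla\cdot(\phi\,\mathbf e)-S\|\nonumber\\
&\leq CW^{-2},\label{eq:residual}
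\end{align}
where the untiled rows contribute at most $W^{-1}\sqrt{2/p}$ to the last norm.

\emph{Step 4: the staircase.} For each vertical stack of cells of type $k$, consider the image that is $0$ to its left, $1$ to its right, and $\chi_s$ on each of its cells, with $s=s(a,z_k)$. In the untiled rows it repeats row $0$ of $\chi_s$. Let $w$ be the linear combination of these images that agrees with $R+\theta_kS$ on the last column of each such stack. The coefficients are non-negative by monotonicity. As the stacks are $4K$ columns apart, at every pixel
\begin{equation*}
|w-R-\theta_kS|\leq8Kh/W^2\leq W^{-2}.
\end{equation*}
The gradient of $w$ is nonzero only at active pixels of cells of type $k$, and in the untiled rows of the strip, where it points in the direction $(1,0)$. At all these pixels, $v=a\nabla w/|\nabla w|$. Now \eqref{eq:cert} and \eqref{eq:residual} give \eqref{eq:prescribed}.
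\end{proof}

\begin{remark}
For $u^\dagger=R$ and $W\to\infty$, the normalized error $\ell/\|S\|^2$ tends to $\theta_k^2$ on $I_k$. Thus, up to a common factor, any finite sequence of non-negative numbers is a limit of ROF errors at equally spaced weights. In particular, the error is not quasiconvex up to any factor independent of $p$. For $\theta=(0,1,0)$, part 2) of Lemma \ref{lem:sandwich} shows that both the amplitude $W^{-1}$ and the grid size $W^2$ are of the best possible order.
\end{remark}

\section{LOWER BOUNDS FOR TV PARAMETER LEARNING}\label{sec:lower}

A \emph{Label Cover} instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(\nu,\nu')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $\nu$ to that of $\nu'$. For each $\gamma>0$ there is $\Sigma$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can \cite{almss,raz}.

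If $x_\nu$ and $x_{\nu'}$ are probability vectors on $\Sigma$ with
\begin{equation}\label{eq:lp}
x_{\nu',\tau}=\sum_{\sigma:\,\pi_e(\sigma)=\tau}x_{\nu,\sigma}\quad\text{for all }\tau\in\Sigma,
\end{equation}
then independent labels drawn from them satisfy $e$ with probability $\sum_\tau x_{\nu',\tau}^2$. We will detect this quantity through the variance of a random linear form, a standard device in hardness of approximation, cf.\ \cite{grsw}.

\subsection{Quadratic rules}

In this subsection, $\xi,R,S$ are given by Theorem \ref{thm:path} with $K=3$ and $\theta=(0,1,0)$, and $u^a=u^a(\xi)$. We first show that small weights can be read off from the reconstruction.

\begin{lemma}\label{lem:control}
There is an absolute constant $\beta\in(0,\frac12)$, with $\sqrt\beta$ rational, such that for $W$ large, $b\in\{0,\beta\}$ and $a\geq0$, the inequality $\|u^a-u^b\|\leq1/W$ implies $|a-b|\leq C/W$.
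\end{lemma}
\begin{proof}
By Lemma \ref{lem:path} and Theorem \ref{thm:path}, we can fix $\beta$ so that $\TV(u^{a'})\geq c$ and $\|u^{a'}-R\|\leq C$ for $a'\leq2\beta$. For $0\leq a<a'\leq2\beta$, \eqref{eq:opt} yields
\begin{equation*}
\langle u^a-u^{a'},u^{a'}-R\rangle\geq(a'-a)\TV(u^{a'})-2\TV(R).
\end{equation*}
Hence $\|u^a-u^{a'}\|\geq c(a'-a)-CW^{-2}$, which settles the case $a\leq2\beta$. If $a>2\beta$, this bound and part 1) of Lemma \ref{lem:path} give
\begin{equation*}
c\leq\|u^b-u^{2\beta}\|^2\leq\TV(u^b)-\TV(u^a)\leq3/W,
\end{equation*}
which is impossible for large $W$.
\end{proof}

\begin{thm}\label{thm:quadratic}
There are $c,\eps_0>0$ such that, for every fixed $\eps\in(0,\eps_0]$, the following two cases are NP-hard to distinguish, given $p$ and a rational dataset:
\begin{enumerate}
\item some $\alpha\in\mathcal Q$ with $\alpha(\xi_i)\leq1$ for all $i$ has $E(\alpha)\leq\eps$,
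\item every $\alpha\in\mathcal Q$ has $E(\alpha)\geq c\sqrt\eps$.
\end{enumerate}
In particular, \eqref{eq:bilevel} with $\mathcal F=\mathcal Q$ has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$.
\end{thm}
\begin{proof}
Let $r=\kappa/12$ be the radius of the intervals $I_k$. Fix positive rationals $t_1,t_3$ with $|t_k^2-a_k|\leq r/2$. We reduce from Label Cover with $\gamma=r^2/4$, so that $|\Sigma|$ is an absolute constant. Let $W$ be large, and choose $p\geq W^2$ such that every pair of a vertex and a label can be identified with its own pixel. For an edge $e=(\nu,\nu')$, consider the sets of pixels
\begin{equation}\label{eq:sets}
\begin{gathered}
\{\nu\}\times\Sigma,\qquad\{\nu'\}\times\Sigma,\\
\{(\nu,\sigma):\pi_e(\sigma)\neq\tau\}\cup\{(\nu',\tau)\},\quad\tau\in\Sigma.
\end{gathered}
\end{equation}
The edge contributes the following training pairs, where $\omega$ is extended by zero to the whole grid:
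\begin{itemize}
\item the pair $(\xi,\xi)$,
\item $(u^\beta,\xi+\omega)$ for each set $D$ in \eqref{eq:sets} and $\omega\in\{\pm\sqrt\beta\}^D$,
\item $(R,\xi+\omega)$ for each $\omega\in\{t_1,t_3\}^{\{\nu'\}\times\Sigma}$.
\end{itemize}
Their number is at most an absolute constant $N_0$. We replace $\xi,u^\beta,R$ with fixed rational approximations of accuracy $W^{-2}$. Since also $\|\omega\|\leq C/p$, nonexpansiveness shows that ignoring $\omega$ and the rounding changes each $\sqrt{\ell_i}$ by at most $CW^{-2}$. As a function of $\omega$, a quadratic rule is an arbitrary non-negative polynomial
\begin{equation*}
Q(\omega)=q_0+\sum_jq_j\omega_j+\sum_{j<j'}q_{jj'}\omega_j\omega_{j'}+\sum_jx_j\omega_j^2.
\end{equation*}
In particular, $x_j\geq0$.

Suppose that a labeling $\sigma(\cdot)$ satisfies all edges, and take $Q(\omega)=\sum_\nu\omega_{\nu,\sigma(\nu)}^2$, summing over all vertices. Each set in \eqref{eq:sets} contains exactly one selected pixel. The weights of the three kinds of pairs are therefore $0$, $\beta$, and $t_1^2$ or $t_3^2$, respectively. By \eqref{eq:prescribed}, $E\leq C_1W^{-4}$ for an absolute constant $C_1$.

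Conversely, suppose that some rule has $E\leq\|S\|^2/(8N_0)$. Then, for at least half of the edges, all pairs have $\sqrt{\ell_i}\leq\|S\|/2$ at their assigned weights. Fix such an edge. Lemma \ref{lem:control} gives $q_0=O(1/W)$ and $Q=\beta+O(1/W)$ on each cube $\{\pm\sqrt\beta\}^D$. Averaging over the cube against $1$, $\omega_j$ and $\omega_j\omega_{j'}$, we obtain
\begin{equation*}
\sum_{j\in D}x_j=1+O(1/W),\qquad q_j,\,q_{jj'}=O(1/W),
\end{equation*}
for $j,j'\in D$. Thus, up to errors $O(1/W)$, $x_\nu$ and $x_{\nu'}$ are probability vectors that satisfy \eqref{eq:lp}.

For pairs of the third kind, \eqref{eq:prescribed} forces $Q(\omega)\notin I_2$. With $\bar a=(t_1^2+t_3^2)/2$, which is within $r/2$ of $a_2$, this gives
\begin{equation*}
\frac r2\leq|Q(\omega)-\bar a|=\Big|\sum_\tau x_{\nu',\tau}(\omega_{\nu',\tau}^2-\bar a)\Big|+O(1/W).
\end{equation*}
For uniformly random $\omega$, the terms $\omega_{\nu',\tau}^2-\bar a$ are independent, centered and bounded by $\frac12$. Taking mean squares, we get $\sum_\tau x_{\nu',\tau}^2\geq r^2-O(1/W)$.

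Now label each vertex independently, with probabilities proportional to $x_\nu$, or arbitrarily if $x_\nu=0$. The expected fraction of satisfied edges is at least $r^2/2-O(1/W)>\gamma$. Hence, if at most a fraction $\gamma$ can be satisfied, every rule has $E\geq cW^{-2}$. It remains to choose the least $W$ with $C_1W^{-4}\leq\eps$, which is large enough if $\eps_0$ is small.
\end{proof}

\subsection{Fixed image size}

The preceding reduction lets $p$ grow. For fixed $p$, the bound for the envelope proxy is the right one.

\begin{thm}\label{thm:fixed}
There are $c,\eps_0>0$ such that, for every fixed $p\geq2$ and $\eps\in(0,\eps_0]$, it is NP-hard to distinguish $\min_{\mathcal F}E\leq\eps$ from $\min_{\mathcal F}E\geq c\Psi_p(\eps)$, given a rational dataset and a polyhedral class $\mathcal F$ with weights in $[0,1]$.
\end{thm}
\begin{proof}
Fix a rational pair with loss $\ell$, rationals $b,b'\in[0,1]$ and an integer $L\geq2$. Put $\bar a=b+(b'-b)/L$ and assume $\ell(\bar a)>0$. We first reduce Label Cover to distinguishing
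\begin{equation}\label{eq:two}
\min E\leq\frac{(L-1)\ell(b)+\ell(b')}{L}\ \text{ from }\ \min E\geq\frac{\ell(\bar a)}4.
\end{equation}
Take $\gamma\leq\ell(\bar a)/36$, and let $X$ be the polytope of families of probability vectors that satisfy \eqref{eq:lp} on all edges. If $X$ is empty, the instance is not satisfiable, and we output the single pair with its weight fixed to $\bar a$. Otherwise, for each edge $(\nu,\nu')$ and each $\omega\in\{1,\dots,L\}^\Sigma$, we take a copy of the pair with weight
\begin{equation*}
b+(b'-b)\sum_{\tau:\,\omega_\tau=1}x_{\nu',\tau},\qquad x\in X.
\end{equation*}
Adding a different constant to both images of each copy makes the noisy images distinct and leaves $\ell$ unchanged, so this defines a polyhedral class.

A labeling that satisfies all edges attains the first bound in \eqref{eq:two}. If at most a fraction $\gamma$ can be satisfied, then for every $x\in X$ the average of $\sum_\tau x_{\nu',\tau}^2$ over the edges is at most $\gamma$. So is the mean squared deviation of the weights from $\bar a$. As $\sqrt\ell$ is $3$-Lipschitz, $\sqrt E\geq\sqrt{\ell(\bar a)}-3\sqrt\gamma$, which gives the second bound.

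We apply this twice. First, take $u^\dagger=\xi=g/L$ from Remark \ref{rem:stripes}, $b=0$ and $b'=1$. By \eqref{eq:stripes}, the two values in \eqref{eq:two} are at most $4L^{-3}$ and at least $L^{-2}/4$. For a suitable $L$, this separates $\eps$ from $c\eps^{2/3}$.

Second, take a rational approximation of the pair $(R,\xi)$ for $\theta=(0,1,0)$, with $b=a_1$, $b'=a_3$ and $L=2$. This separates $C_1W^{-4}$ from $cW^{-2}$ whenever $W_0\leq W\leq\sqrt p$, where $C_1,W_0$ are absolute constants. If the least $W$ with $C_1W^{-4}\leq\eps$ is at most $\sqrt p$, we separate $\eps$ from $c\sqrt\eps$. If it is not and $p\geq W_0^2$, we take $W=\lfloor\sqrt p\rfloor$. We then add noise-free constant images, whose loss is zero, so as to divide $E$ by $\lceil C_1W^{-4}/\eps\rceil$. This separates $\eps$ from $cp\eps$. Finally, if $p<W_0^2$, then $p\eps\leq C\eps^{2/3}$. In every case, the better of the two reductions proves the claim.
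\end{proof}

\subsection{Arbitrary denoisers}

We now draw the pairs independently from a distribution, and measure a denoiser by its \emph{risk}, the expected squared error on a fresh pair. We call the distribution \emph{$\eps$-admissible} if \eqref{eq:rof} has risk at most $\eps$ for some $\alpha^*\in\mathcal Q$ with $\alpha^*(\xi)\leq1$ almost surely. An \emph{efficient learner} is a randomized algorithm that receives $\eps$, access to training pairs, and a fresh noisy image. It returns any image, in time polynomial in $p$, $1/\eps$ and the bit length of a pair.

We use the \emph{Learning With Errors} (LWE) assumption in the following form. There are moduli $q=q(d)>10$, polynomial in $d$, and distributions of integer errors $e$ with $|e|\leq q/5$, such that for a uniform secret $\mathbf s\in\mathbb Z_q^d$ no randomized polynomial-time algorithm distinguishes, with non-negligible advantage, independent samples $(\mathbf r,\mathbf r\cdot\mathbf s+e\bmod q)$ with uniform $\mathbf r$ from uniform samples in $\mathbb Z_q^{d+1}$. By \cite{regev}, this follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors. Turning decryption into a learning task is an idea of \cite{kv}. It was used with lattice problems in \cite{ks}, and for periodic neurons in \cite{szb}.

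\begin{thm}\label{thm:lwe}
The following holds for $0<\eps\leq1$.
\begin{enumerate}
\item Draw $N\geq n^2/\eps$ pairs from an $\eps$-admissible distribution, and let $\hat\alpha$ minimize the gap proxy over $\mathcal Q_1$ up to an error $\eps$. Then \eqref{eq:rof} with the weight $\min\{\hat\alpha(\xi),1\}$ has expected risk at most $C\sqrt\eps$.
\item Under the LWE assumption, there are no $\eta,B>0$ for which an efficient learner has expected risk at most $B\eps^{1/2+\eta}$ for all $p$, $\eps$ and $\eps$-admissible distributions.
\end{enumerate}
\end{thm}
\begin{proof}
For $\alpha\in\mathcal Q$, let
\begin{equation*}
\Delta_\alpha(\xi):=\|u^{\min\{\alpha(\xi),1\}}(\xi)-u^{\alpha^*(\xi)}(\xi)\|^2.
\end{equation*}
By Lemma \ref{lem:path}, this is an $18$-Lipschitz function of the clipped weight. Clipped quadratic rules have pseudo-dimension at most $(n+1)^2$, and a $[0,1]$-valued class of pseudo-dimension $M$ has Rademacher complexity at most $C\sqrt{M/N}$ \cite{vw}. By symmetrization and contraction \cite{lt}, the largest excess of the mean of $\Delta_\alpha$ over its sample mean has expectation at most $Cn/\sqrt N\leq C\sqrt\eps$. The sample mean of $\Delta_{\hat\alpha}$ is at most $2E(\hat\alpha)+2E(\alpha^*)$, whose expectation is at most $C\sqrt\eps$ by \eqref{eq:oracle}. Since the risk is at most $2\eps$ plus twice the mean of $\Delta_{\hat\alpha}$, part 1) follows.

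For 2), suppose that such a learner exists. Let $K=(dq^2)^2$, $W=K^{\lceil2/\eta\rceil}$ and $p=W^2$. Set $\theta_j=1$ if $j=k^2$ for an integer $k$ whose distance from $q\mathbb Z$ exceeds $q/4$, and $\theta_j=0$ otherwise. Compute rational approximations of the images $\xi,R,S$ of Theorem \ref{thm:path}. This takes time polynomial in $d$ and does not involve the secret.

We represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. Given a sample $(\mathbf r,b_0)$, draw a uniform bit $y$, set $b=b_0+y\lfloor q/2\rfloor\bmod q$, and form the pair
\begin{equation*}
(R+yS,\ \xi+\omega),\qquad\omega=\frac{(\mathbf r,b)}{q(d+1)},
\end{equation*}
where $\omega$ occupies $d+1$ fixed pixels. Note that $\|\omega\|\leq1/p$.

For LWE samples, the integer $k=\mathbf r\cdot\mathbf s-b+q$ lies in $[1,dq^2]$ and is congruent to $-e-y\lfloor q/2\rfloor$ modulo $q$. Hence $\theta_{k^2}=y$. Moreover, $k$ is an affine function of the noisy image, so $\alpha^*=\frac12+\kappa k^2/K$ belongs to $\mathcal Q$ and takes the value $a_{k^2}\leq1$. By \eqref{eq:prescribed} and nonexpansiveness, the distribution is $\eps$-admissible with $\eps=CW^{-4}$, for every secret.

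Run the learner within its time bound, and guess the bit of the fresh pair according to whether the output is closer to $R$ or to $R+S$. By Markov's inequality, the guess is wrong with probability at most
\begin{equation*}
4B\eps^{1/2+\eta}/\|S\|^2=O(K^4W^{-4\eta})=o(1).
\end{equation*}
Here we assume, as we may, that $\eta\leq\frac12$, so that $W\geq K^4$ and the rounding of $S$ is negligible. For uniform samples, the fresh bit is independent of the learner's input, and the guess is wrong with probability $\frac12$. Checking the guess thus distinguishes the two cases, which contradicts the LWE assumption.
\end{proof}

\begin{remark}
In the instances built from Theorem \ref{thm:path}, the noise $\xi-u^\dagger$ is bounded independently of $p$, like the weights, but it is highly structured. Our lower bounds therefore do not cover white Gaussian noise. Whether that assumption allows an efficient method with a better guarantee remains open.
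\end{remark}

\end{document}
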